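\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\PP{\mathscr{P}}
\def\HH{\mathcal{H}}
\def\UU{\mathcal{U}}
\def\XX{\mathcal{X}}
\def\M{\mathbf{M}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}

\begin{document}

\title[Finiteness of closest Gaussian mixtures]{The Gaussian mixture closest to a measure is generically finite and unique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among all Gaussian mixtures whose mixing measure is carried by a compact semi-algebraic set $S$ of means and positive definite covariances, consider those closest to a probability measure $\mu$ in the Wasserstein distance $W_2$.
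(i) In every dimension, for an open dense set of measures $\mu$, the optimal mixing measure is unique and has finitely many atoms, and their number is locally constant in $\mu$. This holds even when mixing measures on $S$ are not identifiable.
(ii) For such $\mu$ with an exponential moment, and under a constraint qualification on $S$, all optimal moment matrices of a variant of Lasserre's hierarchy eventually become flat, and their rank is the exact number of components. This happens although the optimal value is in general never reached.
(iii) On the line, with $S$ a box, we describe the optimal mixing measures for every $\mu$ that is not itself a mixture. Under a uniform exponential moment bound, the largest squared distance at which a closest mixture can have $k$ distinct means is $(\pi^2/12+o(1))\,\sigma_{\min}^2/k$.
\end{abstract}

\maketitle

\section{Introduction}

Fitting a Gaussian mixture normally starts with a choice of the number of components and continues with a nonconvex search over their parameters. Lasserre \cite{L} proposed a convex substitute for both steps. One fixes a compact set $S$ of means and covariances, allows every probability measure on $S$ as a mixing measure, and minimizes the Wasserstein distance from the mixture to the target $\mu$. He proved that a minimizer exists and that a Moment-SOS hierarchy converges to the minimal distance. \DJ{}ura\v{s}inovi\'c, Lasserre and Magron \cite{DLM} extended the method to other families and applied it to clustering, where the number of clusters is read off as the rank of a flat moment matrix.

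For that rank to have a meaning, the optimal mixing measure should be finitely supported and unique, and flatness should actually occur. Both papers take flatness as a hypothesis, and uniqueness is left open in \cite{L}. There are reasons to doubt all three properties. The target imposes infinitely many constraints, so Carath\'eodory's theorem provides no finite solution. As soon as $S$ has an interior point, different mixing measures produce the same mixture \cite{LBRH,NN}. Finally, generic flatness in polynomial optimization \cite{Nie} goes together with finite convergence, which fails here. We show that the three properties nevertheless hold generically.

\subsection*{Statement of the problem and contribution}

\paragraph{Statement of the problem}
Let $\gamma_\theta$ be the Gaussian measure on $\R^d$ with parameter $\theta=(m,\Sigma)$. Let $S$ be a nonempty compact semi-algebraic set of parameters on which $aI\preceq\Sigma\preceq bI$, where $0<a\le b$. We study the minimizers of
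\begin{equation}\label{P}
\tau(\mu)=\min_{\phi\in\PP(S)}W_2(\mu,\nu_\phi)^2,\qquad \nu_\phi=\int_S\gamma_\theta\,\dd\phi(\theta).
\end{equation}
Fix $q\ge2$ with $q>b/a$. The target ranges over the space $\PP_q$ of probability measures on $\R^d$ with finite $q$-th moment, equipped with the metric $W_q$.

\paragraph{Contribution}
I. There is an open dense set $\UU\subset\PP_q$ on which \eqref{P} has exactly one solution. This solution has finitely many atoms, and their number $k$ is locally constant (Theorem \ref{th-generic}). There is no further assumption on $d$ or $S$. So a generic measure has a well-defined number of Gaussian components relative to $S$. Almost surely, solving \eqref{P} for a large enough sample returns exactly this number, with no penalty on the number of components (Corollary \ref{cor-sample}).

II. We add one scalar variable to the relaxations of \cite{L} and give the mixing measure its own relaxation order. Under a standard constraint qualification, every optimal solution of high enough order is then flat of rank $k$, and the extracted components converge to the optimal ones (Theorem \ref{th-flat}). This covers means in a ball or polytope with $aI\preceq\Sigma\preceq bI$.

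III. If $d=1$ and $S$ is a box, genericity is not needed. Whenever $\tau(\mu)>0$, an optimal mixing measure has finitely many means. It is finite outside one explicit symmetric case, and it is unique if $\mu$ has infinite support (Theorem \ref{th-line}). Under a uniform exponential moment bound, the number $k$ of distinct means obeys
\[k\le\Big(\frac{\pi^2}{12}+o(1)\Big)\frac{a}{\tau(\mu)}\qquad\text{as }\tau(\mu)\to0,\]
and $\pi^2/12$ is the best constant (Theorem \ref{th-sharp}).

The nearest earlier results concern the nonparametric maximum likelihood estimator. Lindsay \cite{Li} characterized its support by a first-order condition, and Polyanskiy and Wu \cite{PW} bounded its size on the line by counting zeros of an entire function. In higher dimension, recent work gives support bounds \cite{HSW}, almost sure uniqueness \cite{Wa} and generic nondegeneracy \cite{GM}. These results treat a finite sample and known covariances, and their support bounds grow with the sample size. Here the target may be continuous and the covariances are free, and in I the number of atoms stays constant as the sample grows.

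Several ideas are borrowed. Deducing discreteness from analyticity goes back at least to Smith \cite{Sm}. The dimension count in Step 2 of the proof of Theorem \ref{th-generic} adapts an argument of Bernard and Contreras \cite{BC} for Mather measures. Generic linear perturbations are used as in \cite{DIL,Nie}. They do not suffice here, because every available perturbation solves the heat equation in $(m,\Sigma)$, cannot be localized, and must keep several minima at the same height. The upper bound in III localizes a one-sided Bohr inequality of H\"ormander \cite{Ho}, using an extremal function of Vaaler \cite{Va}.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
Parameters are points of $\R^D$, where $D=d+d(d+1)/2$. We use the same symbol for a measure and its density, and write $\|\mu\|_q=(\int|x|^q\dd\mu)^{1/q}$. The Gaussian moment $p_\alpha(\theta)=\int y^\alpha\dd\gamma_\theta$ is a polynomial of degree at most $|\alpha|$. Pseudo-moment sequences are identified with linear functionals on polynomials, and $\M_n(\cdot)$ is the moment matrix of order $n$. Constants $C$ may change from line to line.

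Fix $b_*\in(b,qa)$. Put $\gamma_*=\mathcal N(0,b_*I)$ and $\Theta_*=\{(m,\Sigma):0\prec\Sigma\prec b_*I\}$. For $h\in L^1(\gamma_*)$ define
\[\hat h(\theta)=\int h\,\dd\gamma_\theta,\qquad\theta\in\Theta_*.\]
For every multi-index $\beta$, locally uniformly in $\theta$ on a complex neighborhood of $\Theta_*$,
\begin{equation}\label{tail}
\partial_\theta^\beta\gamma_\theta(y)/\gamma_*(y)\quad\text{is bounded and tends to $0$ as }|y|\to\infty.
\end{equation}
Hence $\hat h$ is real analytic, and $h\mapsto\hat h$ is continuous from $L^1(\gamma_*)$ to $C^j_{\rm loc}(\Theta_*)$ for every $j$. By dominated convergence, $\phi\mapsto\nu_\phi$ is continuous from the weak topology to $L^1$ and to $W_2$. So the minimum in \eqref{P} is attained.

We will use the following certificate of nonnegativity.

\begin{thm}[Marshall {\cite[Theorem 9.5.3]{Ma}}]\label{marshall}
Let $\ell_1,\dots,\ell_s$ be polynomials, one of which is $R^2-|\theta|^2$, and let the polynomial $u$ be nonnegative on $S'=\{\ell_1\ge0,\dots,\ell_s\ge0\}$. Suppose that for each zero $\theta_0\in S'$ of $u$ there are $J\subset\{1,\dots,s\}$ and $c_j>0$ such that, at $\theta_0$:
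\begin{itemize}
\item the $\ell_j$, $j\in J$, vanish and have linearly independent gradients;
\item $u-\sum_Jc_j\ell_j$ has zero gradient, and its Hessian is positive definite on the orthogonal complement of these gradients.
\end{itemize}
Then $u=\sigma_0+\sum_j\sigma_j\ell_j$ for some sums of squares $\sigma_j$.
\end{thm}

\subsection{Intermediate results}
Let $\underline\gamma(y)=\frac12\min_{\theta\in S}\gamma_\theta(y)$, and let $\mathscr D$ be the set of probability densities $\nu$ with $\underline\gamma\le\nu\le C\gamma_*$ for some $C$. For $\mu\in\PP_q$ and $\nu\in\mathscr D$, Brenier's theorem \cite[Theorem 2.12]{Vi} gives a convex $\psi$ with $(\nabla\psi)_\#\nu=\mu$, and $\nabla\psi$ is the optimal transport map. As $\nu>0$, this \emph{Brenier potential} is finite on $\R^d$ and unique up to a constant. The next lemma is standard on compact domains \cite[Section 7.2]{Sa}; we need it with control of the tails.

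\begin{lemma}\label{brenier}
Let $\mu,\nu,\psi$ be as above, let $g=|y|^2-2\psi$, and fix $\kappa\in(\frac1{2qa},\frac1{2b_*})$.

(i) $|\nabla\psi(y)|+|\psi(y)-\psi(0)|\le C\|\mu\|_q\,e^{\kappa|y|^2}$, with $C$ independent of $\mu$ and $\nu$.

(ii) If $\mu_j\to\mu$ in $\PP_q$ and $\nu_j\in\mathscr D$ tends to $\nu$ in $L^1$, then $\psi_j-\psi_j(0)\to\psi-\psi(0)$ in $L^1(\gamma_*)$, and $\nabla\psi_j\to\nabla\psi$ almost everywhere.

(iii) For every probability density $\rho\le C\gamma_*$,
\begin{equation}\label{subgrad}
W_2(\mu,\rho)^2\ge W_2(\mu,\nu)^2+\int g\,\dd(\rho-\nu),
\end{equation}
with equality if and only if $(\nabla\psi)_\#\rho=\mu$.

(iv) For such $\rho$, if $\nu\ge2\underline\gamma$ and $\nu_s=\nu+s(\rho-\nu)$, then $W_2(\mu,\nu_s)^2$ has right derivative $\int g\,\dd(\rho-\nu)$ at $s=0$. The derivative is two-sided if $\rho$ has compact support.
\end{lemma}

\begin{proof}
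(i) Let $v\in\partial\psi(y)$. By monotonicity, $|\nabla\psi(z)|\ge|v|/2$ whenever $z-y$ makes an angle at most $\pi/3$ with $v$. Thus
\[|v|^q\le C\int_{|z-y|\le1}|\nabla\psi|^q\,\dd z\le C\|\mu\|_q^q\big/\min_{|z-y|\le1}\underline\gamma(z)\le C\|\mu\|_q^q\,e^{(|y|+C)^2/2a}.\]
Take $q$-th roots and integrate along a segment.

(ii) By (i) and Arzel\`a--Ascoli, every subsequence of $\psi_j-\psi_j(0)$ has a further subsequence converging locally uniformly to a convex function. The gradients converge almost everywhere, so the gradient of the limit pushes $\nu$ to $\mu$. The limit is therefore $\psi-\psi(0)$, and (i) supplies domination.

(iii) With $\psi^*$ the Legendre transform, $|x|^2-2\psi^*(x)+g(y)\le|x-y|^2$, with equality exactly when $x\in\partial\psi(y)$. Integrate against optimal couplings of $(\mu,\rho)$ and $(\mu,\nu)$, and subtract.

(iv) For the small $s$ in question, $\nu_s\in\mathscr D$. Let $g_s$ be the corresponding function. Applying \eqref{subgrad} at $\nu$ and at $\nu_s$ gives
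\[s\int g\,\dd(\rho-\nu)\le W_2(\mu,\nu_s)^2-W_2(\mu,\nu)^2\le s\int g_s\,\dd(\rho-\nu),\]
and (ii) concludes.
\end{proof}

\begin{proposition}\label{potential}
For each $\mu\in\PP_q$ there is exactly one function $g_\mu=|y|^2-2\psi_\mu\in L^1(\gamma_*)$, with $\psi_\mu$ convex, such that $\min_S\hat g_\mu=0$ and some $\phi\in\PP(S)$ satisfies
\begin{equation}\label{opt}
\operatorname{supp}\phi\subset Z_\mu:=\{\theta\in S:\hat g_\mu(\theta)=0\},\qquad (T_\mu)_\#\nu_\phi=\mu,\quad T_\mu:=\nabla\psi_\mu.
\end{equation}
The solutions of \eqref{opt} are exactly the minimizers of \eqref{P}. If $\mu_j\to\mu$ in $\PP_q$, then $\hat g_{\mu_j}\to\hat g_\mu$ in $C^2_{\rm loc}(\Theta_*)$, $T_{\mu_j}\to T_\mu$ almost everywhere, and weak limits of minimizers are minimizers.
\end{proposition}

\begin{proof}
Let $\phi$ be a minimizer and let $\psi$ be the Brenier potential from $\nu_\phi$ to $\mu$. Lemma \ref{brenier}(iv) with $\rho=\gamma_\theta$ gives $\hat g(\theta)\ge\int\hat g\,\dd\phi$ on $S$. Adjusting the constant in $\psi$ yields \eqref{opt}.

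Conversely, let $g$ and $\phi$ have the stated properties. By \eqref{subgrad},
\[W_2(\mu,\nu_{\phi'})^2\ge W_2(\mu,\nu_\phi)^2+\int\hat g\,\dd\phi',\qquad\phi'\in\PP(S).\]
So $\phi$ is a minimizer, and by the equality case every minimizer satisfies \eqref{opt}. Thus $\psi$ is the Brenier potential of every closest mixture, which proves uniqueness. The last assertion follows from continuity of $W_2$ and from Lemma \ref{brenier}(ii), applied along subsequences on which minimizers converge.
\end{proof}

We will perturb $g_\mu$ by elements of $\HH=\{P(y)e^{-|y|^2}:P\in\R[y]\}$. This space separates finite signed measures. Indeed, if $\sigma$ annihilates $\HH$, then the Fourier transform of $e^{-|y|^2}\sigma$ is entire with zero Taylor series.

\begin{lemma}\label{interp}
(i) Let $\theta_1,\dots,\theta_k\in S$ be distinct and let $L\ge1$. There is $h\in\HH$ such that $\hat h$ has any prescribed value and gradient at $\theta_1$ and vanishes to order at least $L$ at $\theta_2,\dots,\theta_k$.

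(ii) For each $k$ there is a finite-dimensional space $\HH_k\subset\HH$ on which any $k$ distinct Gaussian measures are linearly independent functionals.
\end{lemma}

\begin{proof}
An identity $\sum_iP_i\gamma_{\theta_i}=0$ with polynomials $P_i$ forces all $P_i=0$. Otherwise, on a generic line the nonzero $P_i$ stay nonzero and the exponents differ by nonconstant polynomials, so one term dominates at infinity.

(i) Each $\theta$-derivative of $\gamma_\theta$ is a polynomial times $\gamma_\theta$. The function $\gamma_{\theta_1}$ and its $D$ first derivatives are linearly independent, because $\theta\mapsto(\Sigma^{-1}m,\Sigma^{-1})$ is a diffeomorphism. By the previous paragraph they remain independent modulo all derivatives at $\theta_2,\dots,\theta_k$. As $\HH$ separates measures, the claim follows by linear algebra.

(ii) We use Hilbert's basis theorem as in \cite{BS}. The function $e^{-|y|^2}\gamma_\theta$ is a positive multiple of some $\gamma_{\theta'}$. The polynomials $\sum_{i\le k}w_ip_\alpha(\theta_i')$ in the variables $(w_i,\theta_i')$ generate an ideal, which is already generated by those with $|\alpha|\le N$ for some $N$. So a combination of $k$ Gaussians that annihilates $Pe^{-|y|^2}$ for $\deg P\le N$ annihilates $\HH$, and is trivial.
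\end{proof}

\section{Main result}

\subsection{Generic finiteness and uniqueness}

\begin{thm}\label{th-generic}
There is an open dense set $\UU\subset\PP_q$ such that, for every $\mu\in\UU$, problem \eqref{P} has exactly one minimizer, and this minimizer has the form
\[\phi_\mu=\sum_{i=1}^{k}w_i\,\delta_{\theta_i},\qquad w_i>0,\quad\theta_i\in S\text{ distinct},\quad k=k(\mu)<\infty.\]
The number $k(\mu)$ is locally constant on $\UU$. With a suitable local labelling, the atoms and weights depend continuously on $\mu$.
\end{thm}

The proof is in Section \ref{proof-generic}. Empirical measures converge almost surely in $W_q$, so openness gives the following at once.

\begin{coro}\label{cor-sample}
Let $\mu_N$ be the empirical measure of the first $N$ terms of an i.i.d.\ sequence with law $\mu\in\UU$. Almost surely, for all large $N$, problem \eqref{P} for $\mu_N$ has a unique minimizer with exactly $k(\mu)$ atoms. Its atoms and weights converge to those of $\phi_\mu$.
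\end{coro}

\begin{ex}\label{ex-sphere}
The condition $\tau(\mu)>0$ alone does not imply finiteness. Let $d\ge2$ and $S=\{|m|\le1,\ aI\preceq\Sigma\preceq bI\}$. Take any probability measure $\phi$ on $\{|m|=1,\ \Sigma=bI\}$, and let $\mu$ be the image of $\nu_\phi$ under $y\mapsto2y$. Then \eqref{opt} holds with $g_\mu=1+db-|y|^2$, so $\phi$ is optimal.
\end{ex}

\subsection{A hierarchy of semidefinite relaxations that becomes flat}
Now let $S=\{\theta\in\R^D:G(\theta)\succeq0\}$, where $G$ is a symmetric polynomial matrix with a $1\times1$ diagonal block $R^2-|\theta|^2$. A diagonal $G$ describes a basic semi-algebraic set. Put $d_G=\lceil\deg(G)/2\rceil$ and
\[N(\theta)=\{\nabla\langle Y,G\rangle(\theta):Y\succeq0,\ YG(\theta)=0\},\qquad\theta\in S.\]

\begin{ass}\label{cq}
If $\theta$ is a local minimizer on $S$ of a smooth function $f$, then $\nabla f(\theta)\in N(\theta)$.
\end{ass}

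This only asks that Karush--Kuhn--Tucker multipliers exist. It follows from the Mangasarian--Fromovitz condition, or from Robinson's condition in the matrix case. It holds when $m$ ranges over a ball or polytope and $aI\preceq\Sigma\preceq bI$.

Let $Q_r$ be the cone of polynomials $\sigma+\langle X,G\rangle$, where $\sigma$ is a sum of squares of degree at most $2r$ and $X$ is a sum-of-squares matrix of degree at most $2(r-d_G)$. Nonnegativity of a functional on $Q_r$ is the usual semidefinite constraint on its moment and localizing matrices \cite{HL}. For $\Lambda>0$ and $r\ge n\ge d_G$ consider
\begin{equation}\label{SDP}
\begin{aligned}
\tau_{n,r}=\inf_{\lambda,\phi,z}\ &\lambda(|x-y|^2)+\Lambda z\\
\text{s.t. }\ &\lambda(x^\alpha)=\mu(x^\alpha),\quad\lambda(y^\alpha)=\phi(p_\alpha)+z\,\gamma_*(y^\alpha),\qquad|\alpha|\le2n,\\
&\M_n(\lambda)\succeq0,\qquad\phi\ge0\text{ on }Q_r,\qquad z\ge0.
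\end{aligned}
\end{equation}
Here $\lambda$ and $\phi$ are functionals on $\R[x,y]_{2n}$ and $\R[\theta]_{2r}$. The relaxations of \cite{L} correspond to $z=0$ and $r=n$. The variable $z$ is the weight of one fixed wide Gaussian, available at price $\Lambda$. It does not change the limit, and it keeps the dual polynomials bounded in $L^1(\gamma_*)$.

\begin{thm}\label{th-flat}
Under Assumption \ref{cq}, the set $\UU$ in Theorem \ref{th-generic} and a constant $C_0=C_0(S,q,b_*)$ can be chosen so that the following holds. Let $\mu\in\UU$ satisfy $\int e^{c|x|}\dd\mu<\infty$ for some $c>0$, and let $\Lambda\ge C_0(1+\|\mu\|_q)$. For every large enough $n$ there is $r(n)$ such that, for all $r\ge r(n)$:

(i) Problem \eqref{SDP} has an optimal solution, and every optimal solution satisfies
\[\operatorname{rank}\M_n(\phi)=\operatorname{rank}\M_{n-d_G}(\phi)=k(\mu).\]

(ii) $\M_n(\phi)$ is the moment matrix of a measure on $S$ with exactly $k(\mu)$ atoms. As $n\to\infty$, its atoms and weights converge to those of $\phi_\mu$, and $\tau_{n,r}\to\tau(\mu)$.
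\end{thm}

The proof is in Section \ref{proof-flat}. The atoms and weights are computed from $\M_n(\phi)$ by linear algebra \cite{Lbook}.

\begin{remark}\label{rem-value}
In \cite{DLM} flatness is used as a certificate that the optimal value has been reached. For \eqref{SDP} it is not such a certificate. If $\mu$ has compact support and is not a point mass, then $\tau_{n,r}<\tau(\mu)$ for all $n$ and $r$; see the end of Section \ref{proof-flat}. What becomes exact at a finite order is the number of components.
\end{remark}

\section{The univariate case}

In this section $d=1$, the variance is denoted by $t$, and $S=[m_-,m_+]\times[a,b]$ with $m_-<m_+$. The case $a=b$ is allowed.

\begin{thm}\label{th-line}
Let $\mu\in\PP_q$ satisfy $\tau(\mu)>0$, and let $\phi$ be a minimizer of \eqref{P}.

(i) The part of $\phi$ with $m_-<m<m_+$ consists of finitely many atoms, all of variance $a$.

(ii) The part of $\phi$ on the side $m=m_\pm$ is finitely supported unless
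\begin{equation}\label{sym}
T_\mu(m_\pm+s)-T_\mu(m_\pm-s)=2s\quad\text{for almost every }s.
\end{equation}
In particular, $\phi$ is finitely supported whenever $\operatorname{supp}\mu$ is bounded or is not an interval.

(iii) If $\operatorname{supp}\mu$ is infinite, then $\phi$ is the only minimizer.
\end{thm}

\begin{proof}
Write $g=g_\mu$, $T=T_\mu$ and $u=\hat g$. Then $g'=2(y-T)$, so $g\ne0$. Also $\partial_tu=\frac12\partial_m^2u$, and $u\ge0$ on $S$.

(i) The function $u$ cannot vanish on a horizontal segment, since the Laplace transform of $g(y)e^{-y^2/2t}$ would then vanish. By the strong maximum principle, $u$ therefore has no zero with $m_-<m<m_+$ and $a<t\le b$. By analyticity it has finitely many zeros on the bottom of $S$.

(ii) If $u$ has infinitely many zeros on a side, then $u(m_\pm,t)=0$ for all $t\in(0,b_*)$. By uniqueness of the Laplace transform, $g(m_\pm+s)+g(m_\pm-s)=0$. Differentiating gives \eqref{sym}. As $T$ is monotone, \eqref{sym} makes it $2$-Lipschitz and unbounded, so $\operatorname{supp}\mu$ is an unbounded interval.

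(iii) Let $\eta$ be the difference of two minimizers, and let $F$ be the distribution function of $\nu_\eta$, which is analytic. Since $T_\#\nu_\eta=0$, $F$ vanishes at the endpoint of every half-line $\{T\le x\}$. Distinct values of $\mu((-\infty,x])$ in $(0,1)$ give distinct endpoints, so $F$ has infinitely many zeros.

If $Z_\mu$ is finite, then $F'$ is a finite combination of Gaussian densities with infinitely many zeros. A nontrivial combination has only finitely many, because it is analytic and one term dominates at each end. So $\eta=0$.

If $Z_\mu$ is infinite, then $\operatorname{supp}\mu$ is an interval by the proof of (ii). Hence $F$ has uncountably many zeros, and $\nu_\eta=0$. Deconvolving by $\mathcal N(0,a)$ gives $\int\mathcal N(m,t-a)\,\dd\eta=0$. The point masses of this measure show that $\eta$ has no atom with $m_-<m<m_+$. Let $\eta_\pm$ be the parts of $\eta$ on the two sides. Then
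\[e^{im_-\xi}L_-(\xi)+e^{im_+\xi}L_+(\xi)=0,\qquad L_\pm(\xi)=\int e^{-t\xi^2/2}\,\dd\eta_\pm\in\R.\]
So $L_\pm(\xi)=0$ whenever $\sin((m_+-m_-)\xi)\ne0$, and $\eta_\pm=0$. (This last step also follows from the identifiability results of \cite{NN}.)
\end{proof}

The exception in (ii) does occur. By \eqref{opt}, any $\phi$ on the side $m=m_+$ is optimal for every translate of $\nu_\phi$ to the right.

We next count the means. Fix $c>0$ and $A>\max_{\theta\in S}\int e^{c|x|}\dd\gamma_\theta$. Let $\Delta_k$ be the supremum of $\tau(\mu)$ over all $\mu$ with $\int e^{c|x|}\dd\mu\le A$ for which the support of some minimizer contains $k$ points with distinct means.

\begin{thm}\label{th-sharp}
$\displaystyle\lim_{k\to\infty}k\,\Delta_k=\frac{\pi^2}{12}\,a$.
\end{thm}

The proof is in Section \ref{proof-sharp}. The limit does not depend on $m_\pm$, $b$, $c$ or $A$. For $a=b$ the theorem counts all components. By Example \ref{ex-sphere}, the distance does not bound the number of means when $d\ge2$.

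\section{Conclusion}

Although \eqref{P} ranges over all mixing measures, its solution for a generic target is a single finite mixture. The number of components survives sampling and is found by a semidefinite program of finite size. The source of this rigidity is the misfit: when $\mu$ is not a mixture, $g_\mu\ne0$, and the components are confined to the zeros of $\hat g_\mu$.

Some questions remain. Our genericity is topological, and we have no measure-theoretic version. The orders $n$ and $r(n)$ in Theorem \ref{th-flat} are not effective, and we do not know whether flatness persists with $z=0$ and $r=n$.

\section{Appendix}

\subsection{Proof of Theorem \ref{th-generic}}\label{proof-generic}
Fix a closed semi-algebraic set $\XX\subset S\times\R^D$ of dimension less than $D$ that is invariant under $(\theta,v)\mapsto(\theta,sv)$ for $s>0$. For Theorem \ref{th-generic} one may take $\XX=\emptyset$. Another choice is made in Section \ref{proof-flat}.

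Let $u$ be of class $C^2$ and nonnegative on $S$ near a zero $\theta_0\in S$. Call the zero \emph{nondegenerate} if $(\theta_0,\nabla u(\theta_0))\notin\XX$ and $u\ge c|\theta-\theta_0|^2$ on $S$ near $\theta_0$, for some $c>0$. Call it \emph{stable} if it has a compact neighborhood $B$ with the following property. Every function that is close enough to $u$ in $C^2(B)$ and nonnegative on $S\cap B$ has at most one zero in $S\cap B$, and that zero is interior to $B$ and nondegenerate. Both notions are preserved when $u$ is multiplied by a positive smooth function.

We use two facts on subanalytic functions \cite{DM}. Such a function is $C^2$ on a dense open set. If it is continuous on a compact subanalytic set, its absolute value dominates a multiple of a power of the distance to its zeros (\L{}ojasiewicz's inequality).

\begin{lemma}\label{tilt}
Let $\xi$ be an analytic chart centered at $\theta_1\in S$, and let $B$ be a closed ball of this chart centered at $\theta_1$. Let $f$ be analytic near $B$, with $\theta_1$ as its only minimizer on $S\cap B$. Put $V(c)=\min_{S\cap B}(f+c\cdot\xi)$. There are arbitrarily small $c\in\R^D$ for which $f+c\cdot\xi-V(c)$ has exactly one zero on $S\cap B$ and this zero is stable.
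\end{lemma}

\begin{proof}
As $c\to0$ the minimizers tend to $\theta_1$, so for small $c$ they are interior to $B$. Consider the set of $c$ such that $(\theta,\nabla(f+c\cdot\xi)(\theta))\in\XX$ for some $\theta\in B$. It is closed, and it is null because it is a smooth image of part of $\XX$. As $V$ is subanalytic, there are balls $\{|c-c_0|\le2\delta\}$, arbitrarily close to $0$, that avoid this set and on which $V$ is $C^2$.

Work in the coordinates $\xi$. On such a ball the only minimizer is $\xi_c=\nabla V(c)$, since every minimizer is a supergradient of the concave function $V$. Choose $L\ge\operatorname{diam}(B)/\delta$ with $\nabla^2V\succeq-LI$ on the ball. For $\xi\in S\cap B$, $|c-c_0|\le\delta$ and $|e|\le\delta$,
\[f(\xi)+(c+e)\cdot\xi\ge V(c+e)\ge V(c)+e\cdot\xi_c-L|e|^2/2.\]
The choice $e=(\xi_c-\xi)/L$ gives
\begin{equation}\label{growth}
f(\xi)+c\cdot\xi\ge V(c)+|\xi-\xi_c|^2/(2L).
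\end{equation}
Now let $v=f+c_0\cdot\xi-V(c_0)+w$, where $|\nabla w|\le\delta$ and $\|\nabla^2w\|\le1/(2L)$ on $B$. Brouwer's theorem gives $c$ with $|c-c_0|\le\delta$ and $c=c_0+\nabla w(\xi_c)$. By \eqref{growth} and Taylor's formula for $w$,
\[v(\xi)\ge v(\xi_c)+|\xi-\xi_c|^2/(4L)\qquad\text{on }S\cap B.\]
Moreover, $v$ and $f+c\cdot\xi$ have the same gradient at $\xi_c$. So if $v\ge0$ on $S\cap B$, its only possible zero there is $\xi_c$, and that zero is nondegenerate.
\end{proof}

Let $\UU$ be the set of $\mu\in\PP_q$ such that:
\begin{enumerate}
\item[(a)] $Z_\mu$ consists of finitely many zeros $\theta_1,\dots,\theta_k$ of $\hat g_\mu$, all stable;
\item[(b)] the measures $(T_\mu)_\#\gamma_{\theta_i}$ are linearly independent;
\item[(c)] some minimizer charges every $\theta_i$.
\end{enumerate}
By \eqref{opt}, the weights of a minimizer solve $\sum_iw_i(T_\mu)_\#\gamma_{\theta_i}=\mu$. So for $\mu\in\UU$ the minimizer is unique and has exactly $k$ atoms.

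\subsubsection*{Openness}
Let $\mu_j\to\mu\in\UU$. By Proposition \ref{potential} and (a), for large $j$ the set $Z_{\mu_j}$ has at most one point near each $\theta_i$ and no others, and these zeros are stable. Minimizers for $\mu_j$ converge to $\phi_\mu$. By (c) there is therefore exactly one zero $\theta_i^j\to\theta_i$ for each $i$, and its weight tends to $w_i>0$. Finally, $(T_{\mu_j})_\#\gamma_{\theta_i^j}\to(T_\mu)_\#\gamma_{\theta_i}$ weakly, so (b) persists. Hence $\mu_j\in\UU$ for large $j$. This also proves the continuity statements.

\subsubsection*{Density}
We perturb the dual function and the mixing measure together, and then read off the target. Call $(g,\phi)$ \emph{admissible} if $g=|y|^2-2\psi$, where $\psi$ is strongly convex and $|\nabla\psi|\le C(1+|y|)$, and $\phi\in\PP(S)$ is carried by the minimizers of $\hat g$ on $S$. Put $\mu(g,\phi)=(\nabla\psi)_\#\nu_\phi$. By Proposition \ref{potential}, $\phi$ is optimal for this measure $\mu$, and $g_\mu=g-\min_S\hat g$.

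A \emph{small change} of $(g,\phi)$ is a pair $(g+h,\phi')$, where $h\in\HH$ is small in $C^2(\R^d)$, $\nu_{\phi'}$ is close to $\nu_\phi$ in $L^1$, and $\phi'$ is carried by the minimizers of $\hat g+\hat h$. A sufficiently small change is admissible. As the size of the change tends to zero, the associated measures converge weakly with all moments bounded, hence in $W_q$.

\emph{Step 1: admissible pairs give a dense set of targets.} Compactly supported measures are dense in $\PP_q$. If $\mu$ is one, then $T_\mu$ is bounded. For any minimizer $\phi$ and $0<\eps<1$, the pair $((1-\eps)g_\mu,\phi)$ is then admissible. Its measure is the image of $\nu_\phi$ under $(1-\eps)T_\mu+\eps\,\mathrm{id}$, which tends to $\mu$ as $\eps\to0$.

\emph{Step 2: an arbitrarily small change makes the set of minimizers of $\hat g$ finite.} Fix $\eps>0$. The set of $\phi'$ with $\|\nu_{\phi'}-\nu_\phi\|_{L^1}\ge\eps$ is compact, and $\HH$ separates measures. So there are $f_1,\dots,f_N\in\HH$ such that the vector
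\[A(\phi')=\Big(\int\hat f_l\,\dd(\phi'-\phi)\Big)_{l\le N}\]
is bounded away from zero on that set. Let $F$ be the span of the $f_l$, and let $\HH'=F+\HH_{N+2}$.

The function $h\mapsto\min_S(\hat g+\hat h)$ is concave on $\HH'$. Let $E$ be the set of $h\in\HH'$ for which there are at least $N+2$ minimizers. By Lemma \ref{interp}(ii), the superdifferential at a point of $E$ has dimension at least $N+1$. A theorem of Anderson and Klee \cite{AK} says that the points where a concave function on $\R^n$ has a superdifferential of dimension at least $j$ form a set of Hausdorff dimension at most $n-j$. Since $\dim F\le N$, the image of $E$ in $\HH'/F$ is null. So there are arbitrarily small $h\in\HH'\setminus(E+F)$.

For such $h$, let $\phi'$ minimize
\[\int(\hat g+\hat h)\,\dd\phi'+|A(\phi')|^2\]
over $\PP(S)$. Comparison with $\phi$ gives $|A(\phi')|^2\le2\|h\|_\infty$. The first-order condition says that $\phi'$ is carried by the minimizers of $\hat g+\hat h+\hat f$, where $f=2\sum_lA_l(\phi')f_l\in F$. There are at most $N+1$ of them, because $h+f\notin E$. If $h$ is small enough, then $\|h+f\|_{C^2}<\eps$ and $\|\nu_{\phi'}-\nu_\phi\|_{L^1}<\eps$. After a further small change of the weights, $\phi'$ charges every minimizer.

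\emph{Step 3: arbitrarily small changes make these minimizers stable.} Let $u=\hat g-\min_S\hat g$ now have the finite zero set $Z=\{\theta_1,\dots,\theta_k\}$ on $S$. By \L{}ojasiewicz's inequality, $\operatorname{dist}(\cdot,Z)^L\le Cu$ on $S$ for some integer $L$. Lemma \ref{interp}(i) gives $e_0,\dots,e_D\in\HH$ such that all $\hat e_l$ vanish to order $L$ at $\theta_2,\dots,\theta_k$, and such that at $\theta_1$:
\[\hat e_0=1,\qquad \hat e_1=\dots=\hat e_D=0,\qquad\nabla\hat e_1,\dots,\nabla\hat e_D\text{ form a basis}.\]
Then $\xi=(\hat e_l/\hat e_0)_{1\le l\le D}$ is a chart at $\theta_1$. Let $B$ be a small ball of this chart on which $\hat e_0>0$ and which contains no other point of $Z$. Apply Lemma \ref{tilt} to $f=u/\hat e_0$, and put $h=\sum_{l\ge1}c_le_l-V(c)e_0$. Since $V(0)=0$, we have $h\to0$ as $c\to0$.

On $B$ we have $u+\hat h=\hat e_0\,(f+c\cdot\xi-V(c))$. So $u+\hat h$ is nonnegative on $S\cap B$, with a single zero $\theta_1'$, which is stable and tends to $\theta_1$ as $c\to0$. On $S\setminus B$ the choice of $L$ gives $|\hat e_l|\le Cu$. Hence $u/2\le u+\hat h\le2u$ there for small $c$, and the other zeros stay where they were. Those that were already stable remain so, because $\hat h$ is small in $C^2$. Move the mass of $\theta_1$ to $\theta_1'$, and repeat the construction at $\theta_2,\dots,\theta_k$.

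The measure of the final pair satisfies (a) and (c). Since $\psi$ is strongly convex, $\nabla\psi$ has the continuous left inverse $\nabla\psi^*$. So (b) follows from the linear independence of the $\gamma_{\theta_i}$. Thus $\UU$ is dense.\qed

\subsection{Proof of Theorem \ref{th-flat}}\label{proof-flat}
Partition $S$ into finitely many smooth semi-algebraic manifolds $M$ on each of which $G$ has constant rank. For $\theta\in M$, the cone $N(\theta)$ is orthogonal to $M$, because each $\langle Y,G\rangle$ in its definition is minimal on $M$ at $\theta$. Thus
\[\mathcal K_M=\{(\theta,v):\theta\in M,\ v\in N(\theta)\}\]
is a semi-algebraic subset of the normal bundle of $M$, which is a manifold of dimension $D$. Take the points of each $\mathcal K_M$ that are not interior to it in this bundle, together with the sets $M\times\{0\}$ for $\dim M<D$. Let $\XX$ be the closure of their union. It has the properties required in Section \ref{proof-generic}, and we define $\UU$ with this choice. Put $Q=\bigcup_rQ_r$.

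\begin{lemma}\label{certificate}
If a polynomial $u$ is nonnegative on $S$ and all its zeros in $S$ are nondegenerate, then $u\in Q$.
\end{lemma}

\begin{proof}
The zeros are isolated in $S$, hence finite in number. Let $\theta_0\in M$ be one, let $s$ be the codimension of $M$, and put $v=\nabla u(\theta_0)$. By Assumption \ref{cq} and the definition of $\XX$, the vector $v$ is interior to $N(\theta_0)$ in the normal space, and it is nonzero if $s>0$. So $v=v_1+\dots+v_s$ for a basis of the normal space consisting of vectors $v_j=\nabla\langle Y_j,G\rangle(\theta_0)\in N(\theta_0)$.

For $\theta\in M$, let $P(\theta)$ be the orthogonal projection onto $\ker G(\theta)$. It is smooth on $M$; extend it smoothly near $\theta_0$. Since $GP=0$ on $M$, the function $\langle PY_jP^T,G\rangle$ vanishes on $M$ and has gradient $v_j$ at $\theta_0$. Replacing $P$ by its second-order Taylor polynomial gives $\ell_j\in Q$ with the same $2$-jet. Thus $u-\sum_j\ell_j$ has zero gradient at $\theta_0$. By the quadratic growth of $u$ on $M$, its Hessian is positive definite on the tangent space of $M$.

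These are the conditions of Theorem \ref{marshall}. They are also the classical sufficient conditions for a strict local minimum. So $u>0$ on $\{\ell_1,\dots,\ell_s\ge0\}\setminus\{\theta_0\}$ within some open neighborhood of $\theta_0$.

Remove these neighborhoods from $\{|\theta|\le R,\ u\le0\}$. What remains is compact and disjoint from $S$, so it is covered by finitely many sets $\{e^TGe<0\}$ with constant vectors $e$. Apply Theorem \ref{marshall} to these polynomials $e^TGe$, the polynomial $R^2-|\theta|^2$, and the $\ell_j$ of all the zeros. All of them lie in $Q$.
\end{proof}

Write $g=g_\mu$, $\tau=\tau(\mu)$, $k=k(\mu)$ and $\nu=\nu_{\phi_\mu}$. By Lemma \ref{brenier}(i) and the normalization $\min_S\hat g=0$, we can choose $C_0$ so that $\int|g|\,\dd\gamma_*<\Lambda$. Let $(P_n)$ be problem \eqref{SDP} with $\phi$ restricted to nonnegative measures on $S$, and let $\tau_n$ be its value. Then $0\le\tau_{n,r}\le\tau_n\le\tau$.

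\emph{Step 1: the solutions of $(P_n)$ converge.} Feasibility gives $\phi(1)+z=1$. For $j\le n$, the entries of $\M_j(\lambda)\succeq0$ are bounded by the largest of $1$, $\lambda(x_i^{2j})$ and $\lambda(y_i^{2j})$ \cite[Proposition 3.6]{Lbook}, and hence independently of $n$. So $(P_n)$ has optimal solutions, and any sequence of them has a subsequence converging to some $(\lambda,\phi,z)$.

The limit $\lambda$ has positive semidefinite moment matrices, and its marginal moments are those of $\mu$ and of $\nu_\phi+z\gamma_*$. Both measures have an exponential moment. By the multivariate Carleman theorem \cite[Theorem 3.13]{Lbook}, $\lambda$ is the moment sequence of a coupling of them, as in \cite{L}. Hence \eqref{subgrad} gives, along the subsequence,
\[\tau\ge\lim\tau_n\ge\tau+\int\hat g\,\dd\phi+z\Big(\Lambda+\int g\,\dd\gamma_*\Big).\]
So $z=0$, and $\phi$ is a minimizer of \eqref{P}. Therefore $\tau_n\to\tau$, and every sequence of optimal measures converges to $\phi_\mu$.

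\emph{Step 2: a dual polynomial.} Let $\beta$ range over the functionals on $\R[y]_{2n}$ with $\beta(1)=1$. Let $F_1(\beta)$ be the infimum of $\lambda(|x-y|^2)$ over all $\lambda$ with $\M_n(\lambda)\succeq0$ whose marginal moments are given by $\mu$ and $\beta$. Let $F_2(\beta)$ be the infimum of $\Lambda z$ over all nonnegative measures $\phi$ on $S$ and $z\ge0$ such that $\nu_\phi+z\gamma_*$ represents $\beta$.

These functions are convex with values in $[0,\infty]$, and $\inf(F_1+F_2)=\tau_n$. At the moment vector of $\gamma_*$, $F_2$ is finite. This vector is interior to the set of moment vectors of probability measures, so $F_1$ is finite near it. Fenchel's duality theorem gives an affine function between $-F_2$ and $F_1-\tau_n$. That is, there is $g_n\in\R[y]_{2n}$ with
\[-F_2(\beta)\le\beta(g_n)\le F_1(\beta)-\tau_n\qquad\text{for all }\beta.\]
In particular, for every probability measure $\rho$ with finite moments,
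\begin{equation}\label{dual}
\hat g_n\ge0\text{ on }S,\qquad\int g_n\,\dd\gamma_*\ge-\Lambda,\qquad\int g_n\,\dd\rho\le W_2(\mu,\rho)^2-\tau_n.
\end{equation}
Moreover, every feasible point of \eqref{SDP} or of $(P_n)$ satisfies
\begin{equation}\label{gap}
\lambda(|x-y|^2)+\Lambda z\ge\tau_n+\phi(\hat g_n).
\end{equation}

\emph{Step 3: $\hat g_n\to\hat g$ in $C^2_{\rm loc}(\Theta_*)$.} Taking $\rho=\delta_y$ in \eqref{dual} gives $g_n\le C(1+|y|^2)$. With the second inequality of \eqref{dual}, this shows that $(g_n)$ is bounded in $L^1(\gamma_*)$. Also $0\le\int g_n\dd\nu\le\tau-\tau_n$.

Let $\rho$ be a bounded probability density with compact support, and put $\nu_s=\nu+s(\rho-\nu)$. For small $s$ of either sign, \eqref{dual} gives
\begin{equation}\label{test}
s\int g_n\,\dd\rho\le W_2(\mu,\nu_s)^2-\tau_n.
\end{equation}
Let $n\to\infty$, and then let $s\to0$ from both sides. Since $\int g\,\dd\nu=0$, Lemma \ref{brenier}(iv) yields $\int g_n\dd\rho\to\int g\,\dd\rho$. By \eqref{tail} and the $L^1(\gamma_*)$ bound, this extends to $\rho=\gamma_\theta$ for $\theta\in\Theta_*$. The same bound makes $(\hat g_n)$ bounded in $C^3_{\rm loc}$, which proves the claim.

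\emph{Step 4: flatness.} By Step 3 and stability, for large $n$ the zero set $Z_n$ of $\hat g_n$ on $S$ has at most one point near each atom of $\phi_\mu$ and no others. These zeros are nondegenerate. By \eqref{gap}, every optimal measure of $(P_n)$ is carried by $Z_n$. By Step 1, for large $n$ every such measure has exactly $k$ atoms, and the atoms and weights converge to those of $\phi_\mu$.

Fix such an $n\ge k+d_G$. Let $f_1,\dots,f_N$ be a basis of the polynomials of degree at most $2n$ that vanish on $Z_n$. For small $\eps>0$, the polynomial $\hat g_n-\eps\sum_lf_l^2$ is nonnegative on $S$ and has the same zeros, which are still nondegenerate. By Lemma \ref{certificate} it lies in $Q_{r(n)}$ for some $r(n)\ge2n$. For $r\ge r(n)$, inequality \eqref{gap} then gives
\[\lambda(|x-y|^2)+\Lambda z\ge\tau_n+\eps\sum_l\phi(f_l^2)\]
at every feasible point of \eqref{SDP}. Hence $\tau_{n,r}=\tau_n$, and this value is attained. At any optimal point $\phi(f_l^2)=0$, so $\phi(f_l)=0$ by Cauchy--Schwarz.

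It follows that $\phi$ agrees on $\R[\theta]_{2n}$ with a combination of the evaluations at the points of $Z_n$. Testing against squares of interpolation polynomials of degree at most $k-1$ shows that the coefficients are nonnegative. Together with $\lambda$ and $z$, this measure is optimal for $(P_n)$, so it has exactly $k$ atoms. Its moment matrices of every order from $k-1$ to $n$ therefore have rank $k$. This proves (i) and (ii).\qed

\smallskip
To justify Remark \ref{rem-value}, note that Step 2 and \eqref{test} do not use $\mu\in\UU$. If $\tau_n=\tau$, then \eqref{test} with $n$ fixed gives $g_n=g$, so $T_\mu$ is a polynomial map. When $\mu$ has compact support, this map is bounded, hence constant, and $\mu$ is a point mass.

\subsection{Proof of Theorem \ref{th-sharp}}\label{proof-sharp}
After scaling and translating, we may assume that $a=1$ and $m_-<0<m_+$. Put $M=\max|m_\pm|$, and let $\varphi_m$ be the density of $\mathcal N(m,1)$. For $h$ of polynomial growth, the Bargmann transform $\mathcal Bh(z)=e^{z^2/4}\hat h(z,1)$ is entire, and
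\begin{equation}\label{bargmann}
e^{-|z|^2/4}\,|\mathcal Bh(z)|=\Big|\int h(y)\varphi_m(y)e^{i\xi y}\,\dd y\Big|,\qquad z=m+i\xi.
\end{equation}

\begin{lemma}\label{kernel}
There is a continuous, even, integrable function $K\ge0$ with $\int K=\pi^2/3$ and $\int K(y)e^{i\xi y}\dd y=-\xi^{-2}$ for $|\xi|\ge1$.
\end{lemma}

\begin{proof}
Vaaler's function \cite{Va}
\[H(x)=\frac{\sin^2\pi x}{\pi^2}\Big(\frac2x+\sum_{j\ne0}\frac{\operatorname{sgn}j}{(x-j)^2}\Big)\]
is odd and entire of exponential type $2\pi$. For $x>0$,
\[1-H(x)=\frac{\sin^2\pi x}{\pi^2}\Big(\frac1{x^2}+2\sum_{j\ge1}\frac1{(x+j)^2}-\frac2x\Big).\]
The bracket is twice the error of the trapezoidal rule for $\int_x^\infty s^{-2}\dd s$, so it is nonnegative and $O(x^{-3})$. Hence $K(y)=\frac12\big(|y|-yH(y/2\pi)\big)$ is nonnegative and $O(y^{-2})$. By the Paley--Wiener theorem, its Fourier transform agrees outside $[-1,1]$ with that of $|y|/2$, which is $-\xi^{-2}$. As $K$ vanishes on $2\pi\mathbb Z$, Poisson summation gives $\int K=\sum_{j\ne0}j^{-2}$.
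\end{proof}

\subsubsection*{Upper bound}
Consider a sequence of measures $\mu$ as in the definition of $\Delta_k$, with $\tau=\tau(\mu)>0$ and $k\to\infty$. We omit the index and write $g$, $T$, $\phi$. Fix $\eps\in(0,1)$. Constants may depend on $\eps$ but not on $k$.

Both half-lines with endpoint $y$ have $\nu_\phi$-mass at least $e^{-y^2}/C$. As $T$ is monotone, the exponential moment bound gives $|T(y)|\le C(1+y^2)$. Hence
\begin{equation}\label{poly}
|g(y)|+|g'(y)|\le C(1+|y|)^3.
\end{equation}

\emph{Step 1: $g$ has almost no low frequencies.} By Theorem \ref{th-line}(i), the function $\hat g(\cdot,1)$ vanishes at $k-2$ points of $(m_-,m_+)$, where it is nonnegative. So $\mathcal Bg$ has $n=2k-4$ zeros in $[-M,M]$, counted with multiplicity. Divide them out and apply the maximum principle on the disc of radius $R=\sqrt{2n}$. By \eqref{bargmann} and \eqref{poly}, for $|z|\le R$ and $s=(|z|+M)/R$,
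\begin{align*}
e^{-|z|^2/4}|\mathcal Bg(z)|&\le CR^3e^{(R^2-|z|^2)/4}\Big(\frac{|z|+M}{R-M}\Big)^n\\
&\le\exp\Big(n\Big(\frac{1-s^2}2+\log s\Big)+C\sqrt n\Big).
\end{align*}
The coefficient of $n$ increases on $(0,1]$ and vanishes at $s=1$. So there is $\delta>0$ such that, for large $k$,
\begin{equation}\label{small}
e^{-|z|^2/4}|\mathcal Bg(z)|\le e^{-\delta k}\qquad\text{for }|z|\le(1-\eps/2)R.
\end{equation}
By \eqref{poly}, the sequence $g$ is relatively compact for locally uniform convergence. By \eqref{small}, its only limit point is $0$. The convex functions $(y^2-g)/2$ therefore tend to $y^2/2$, and so $g'\to0$ locally uniformly as well.

\emph{Step 2: a local bound for $g'$.} Put $\omega=(1-\eps)R$ and $K_\omega(y)=\omega K(\omega y)$. Let $|m|\le\eps R/2$ and $w=g\varphi_m$. By \eqref{bargmann} and \eqref{small}, the Fourier transform of $w$ has modulus at most $e^{-\delta k}$ on $[-\omega,\omega]$. Plancherel's formula and Lemma \ref{kernel} give, uniformly in $m$,
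\begin{gather}
\omega^2\|w'\|_2^2=-\langle K_\omega*w'',w''\rangle+o(1),\label{planch}\\
\omega^4\|w\|_2^2\le\omega^2\|w'\|_2^2+o(1).\label{planch2}
\end{gather}
Since $g''=2-2\,\dd T$, we have $w''=\alpha-\beta$, where
\[\alpha=2\varphi_m+2g'\varphi_m'+g\varphi_m'',\qquad\beta=2\varphi_m\,\dd T\ge0.\]
As $K\ge0$, we have $\langle K_\omega*\beta,\beta\rangle\ge0$. So \eqref{planch} gives
\[\omega^2\|w'\|_2^2\le\langle K_\omega*\alpha,\,2\beta-\alpha\rangle+o(1).\]
By \eqref{poly} and an integration by parts, the right side is at most $C(1+|m|)^6$. For fixed $m$, Step 1 shows that $\alpha\to2\varphi_m$ uniformly and in $L^1$, and that $\int\varphi_m\dd\beta\to2\|\varphi_m\|_2^2$. Hence $K_\omega*\alpha\to\frac{2\pi^2}3\varphi_m$ uniformly, and the right side tends to $\frac{4\pi^2}3\|\varphi_m\|_2^2$.

Another integration by parts gives
\[\int g'^2\varphi_m^2=\|w'\|_2^2+\int\big((y-m)^2-1\big)w^2\le\|w'\|_2^2+\|w\|_2\,\|(y-m)^2w\|_2.\]
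By \eqref{planch2}, $\omega^2\|w\|_2\le C(1+|m|)^3$. The factor $\|(y-m)^2w\|_2$ is also at most $C(1+|m|)^3$, and it tends to $0$ for fixed $m$. Now $\varphi_m^2/\|\varphi_m\|_2^2$ is the density of $\mathcal N(m,\frac12)$. So $I_k(m)=\omega^2\int g'^2\,\dd\mathcal N(m,\tfrac12)$ satisfies
\begin{equation}\label{Ik}
\limsup_{k\to\infty}I_k(m)\le\frac{4\pi^2}3,\qquad I_k(m)\le C(1+|m|)^8.
\end{equation}
The second bound also holds for $|m|>\eps R/2$, by \eqref{poly}, because then $\omega\le C|m|$.

\emph{Step 3: averaging.} Write $\nu_\phi=\rho*\mathcal N(0,\frac12)$, where $\rho=\int\mathcal N(m,t-\frac12)\,\dd\phi$. The density of $\rho$ at $m$ is at most $Ce^{-m^2/2b}$. Therefore
\[4\omega^2\tau=\omega^2\int g'^2\dd\nu_\phi=\int I_k\,\dd\rho\le\frac{4\pi^2}3+C\int\Big(I_k(m)-\frac{4\pi^2}3\Big)_+e^{-m^2/2b}\,\dd m.\]
The last integral tends to $0$ by \eqref{Ik} and dominated convergence. Since $\omega^2\sim4(1-\eps)^2k$ and $\eps$ is arbitrary, $\limsup k\Delta_k\le\pi^2/12$.

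\subsubsection*{Lower bound}
Fix $\eps\in(0,1)$ and $J\ge2$, and let
\[P(y)=4\sum_{j=1}^J\Big(1-\frac jJ\Big)\frac{\cos jy}{j^2}.\]
Nonnegativity of the Fej\'er kernel gives $P''\le2$. The mean value of $P'^2/4$ is $s_J=2\sum_{j\le J}(1-j/J)^2j^{-2}$, which tends to $\pi^2/3$ as $J\to\infty$. Now put $R=2\sqrt k$, $\omega=(1+\eps)R$, and
\[g_0(y)=(1-\eps)\,\omega^{-2}P(\omega y)+e^{-\omega^2/2},\qquad E_0(z)=\mathcal Bg_0(z)=\sum_jc_jz^j.\]
For large $k$ the constant term of $g_0$ ensures that $E_0\ge0$ on $\R$. We will create $k$ double zeros by an exponentially small correction.

By \eqref{bargmann}, $|E_0(z)|\le\delta e^{|z|^2/4}$ for $|z|\le R$, where now $\delta=Ce^{-2\eps^2k}$. Put $r_j=(e/2j)^{j/2}$, with $r_0=1$. Cauchy's estimate on the circle of radius $\sqrt{2j}$ gives
\[|c_j|\le\delta r_j\le\delta e^kR^{-j}\quad(j\le2k),\qquad\text{and we note that } r_{2k}=e^kR^{-2k}.\]
Let $\Pi(z)=\sum_{j<2k}c_jz^j$. Then $|\Pi(z)|\le2k\,\delta r_{2k}|z|^{2k}$ for $|z|\ge R$. By Schwarz's lemma, $|E_0(z)-\Pi(z)|\le(2k+1)\,\delta r_{2k}|z|^{2k}$ for $|z|\le R$. Hence
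\[E_1=E_0-\Pi+(2k+2)\,\delta r_{2k}z^{2k}\]
vanishes to order $2k$ at $0$ and satisfies $E_1(m)\ge\delta r_{2k}m^{2k}$ for all real $m$.

Choose distinct real $m_1,\dots,m_k$ near $0$, and let $L$ be the polynomial of degree less than $2k$ that matches $E_1$ and $E_1'$ at these points. As the points tend to $0$, with $k$ fixed, $L\to0$ and
\[\frac{E_1(z)-L(z)}{\prod_i(z-m_i)^2}\to\frac{E_1(z)}{z^{2k}}\qquad\text{uniformly on }|z|\le1.\]
For $|m|\ge1$ we have $|L(m)|\le o(1)\,m^{2k}$. So if the points are close enough to $0$, then $E=E_1-L$ is nonnegative on $\R$ and vanishes at every $m_i$. Moreover, $E-E_0$ is a polynomial of degree $2k$ whose $j$-th coefficient has modulus at most $(2k+2)\,\delta r_j$.

The orthonormal Hermite functions $h_j$ satisfy $\|h_j\|_{C^2}\le C(1+j)$. Their generating function gives $\mathcal Bh_j=(4\pi)^{-1/4}z^j/\sqrt{2^jj!}$. By Stirling's formula, $r_j\sqrt{2^jj!}\le C(1+j)^{1/4}$. Therefore $E-E_0=\mathcal Bh$ for a function $h$ with $\|h\|_{C^2}\le Ck^4\delta$.

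Put $g=g_0+h$. For large $k$ we have $g''\le2$. Since $\hat g(\cdot,1)\ge0$ on $\R$, convolution gives $\hat g\ge0$ on $S$, and $\hat g(m_i,1)=0$ for all $i$. Let $\phi$ be uniform on the $k$ points $(m_i,1)$, and let $\mu$ be the image of $\nu_\phi$ under $y\mapsto y-g'(y)/2$. By Proposition \ref{potential}, $\phi$ is optimal for $\mu$. As $\|g'\|_\infty\to0$, the measure $\mu$ satisfies the required exponential moment bound for large $k$. Finally, the characteristic function of $\nu_\phi$ is bounded by $e^{-\xi^2/2}$, so
\[\tau(\mu)=\frac14\int g'^2\,\dd\nu_\phi=\frac{(1-\eps)^2s_J+o(1)}{\omega^2}=\Big(\frac{1-\eps}{1+\eps}\Big)^2\,\frac{s_J+o(1)}{4k}.\]
Letting $k\to\infty$, then $J\to\infty$ and $\eps\to0$, gives $\liminf k\Delta_k\ge\pi^2/12$.\qed

\end{document}
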